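# A short proof of the small-gain error bound for model reduction with low-rank switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schulze and Unger reduce a linear switched system by reducing an associated non-switched system, its envelope system. For zero initial state, switching that depends only on time, and a loop gain $\kappa<1$, they bound the output error in terms of the $\mathcal H_\infty$ error of the reduced envelope system. We give a self-contained proof of this theorem, under the same assumptions, that consists of one identity and a one-line estimate. It lowers the constant from $\sqrt2/(1-\kappa)$ to $\sqrt{2/(1-\kappa^2)}$. An example shows that for $0<\kappa<1$ no smaller constant depending only on $\kappa$ is possible.

**Keywords:** switched system, model reduction, envelope system, error bound, small-gain condition

**AMS(MOS) subject classification:** 93C30, 93A15, 93B52

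## 1 Introduction

A circuit with a relay, or a building whose doors open and close, obeys different differential equations at different times. Such processes are modeled by *switched systems* [4]. This note concerns linear switched systems (LSS)

$$
\dot x=A_\sigma x+B_\sigma u,\qquad y=C_\sigma x+D_\sigma u,\qquad x(0)=0, \tag{1}
$$

with state $x(t)\in\mathbb R^n$, input $u(t)\in\mathbb R^m$, and output $y(t)\in\mathbb R^p$. The *switching signal* $\sigma$ selects one of the modes $1,\dots,\ell$. For large $n$ one seeks a smaller model of the same form, together with a bound on its output error.

Bounds for several versions of balanced truncation of LSS are derived in [2, 5, 6], and [3] reviews more recent work. Schulze and Unger [9] instead write (1) as a linear time-invariant (LTI) *envelope system* under a switched feedback, and they reduce only the LTI part. Their main theorem [9, Theorem 3.8] transfers the $\mathcal H_\infty$ error of that reduction to the LSS. All statement numbers and comparisons below refer to the arXiv version of [9]. We know of no later simplification of its proof.

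Reducing the linear part of a feedback loop is an older idea. Error bounds for it are known for coupled LTI systems [8], Lur'e systems [1], and delay equations [10], and the underlying small-gain principle is classical [11]. Our argument belongs to this family. The identity (8) below is a time-varying form of the usual formula for the difference of two closed loops, cf. [8]. Cancelling the loop signal from both sides of a norm inequality is familiar from the theory of feedback connections of contractions [7].

This note makes two contributions.

1. Under the assumptions of [9, Theorem 3.8], namely time-dependent switching and the small-gain condition $\kappa<1$, we prove the error bound without estimating the error in the feedback loop (Theorem 3.2). The output and the feedback read different components of the envelope output, so the loop error cancels. We use the definitions of [9] but none of its results.
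2. For $0<\kappa<1$, the constant $\sqrt{2/(1-\kappa^2)}$ that this proof produces is the smallest one depending only on $\kappa$ (Example 4.1).

## Notation

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\delta_{i,j}$ for the Kronecker delta, and $0_{j,k}$ for the $j\times k$ zero matrix. Signals are considered on an arbitrary finite interval $[0,t_f]$, with norm $\|v\|:=(\int_0^{t_f}\|v(t)\|_2^2\,\mathrm dt)^{1/2}$.

For an LTI system $\Sigma$, the output for input $v$ and zero initial state is denoted by $\Sigma v$. The norm of this linear map on $\mathcal L_2(0,\infty)$ is $\|\Sigma\|_{\mathcal H_\infty}$. Extending $v$ by zero shows that $\|\Sigma v\|\le\|\Sigma\|_{\mathcal H_\infty}\|v\|$ for every $t_f$.

## 2 Problem setting and motivation

Let $V,W\in\mathbb R^{n\times r}$ with $W^\top V$ nonsingular, and put $P:=(W^\top V)^{-1}W^\top$. The reduced LSS is

$$
\dot{\tilde x}=\tilde A_\sigma\tilde x+\tilde B_\sigma u,\qquad \tilde y=\tilde C_\sigma\tilde x+D_\sigma u,\qquad \tilde x(0)=0, \tag{2}
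$$

where $\tilde A_i:=PA_iV$, $\tilde B_i:=PB_i$, and $\tilde C_i:=C_iV$. We want to bound $\|y-\tilde y\|$. If the switching reacts to the output, an arbitrarily small error can send (1) and (2) into different modes [9, Example 2.2]. As in [9], we exclude this case.

**Assumption 2.1.** The switching signal is a measurable function of time alone.

For square-integrable $u$, the state equations in (1) and (2) then have unique absolutely continuous solutions. In particular, all signals below have finite norm on $[0,t_f]$.

## 3 Envelope system and error bound

For $i=2,\dots,\ell$ and $X\in\{A,B,C,D\}$, let $\Delta_{X,i}:=X_1-X_i$. Fix factorizations

$$
\Delta_{A,i}=S_iM_iT_i^\top,\qquad S_i,T_i\in\mathbb R^{n\times\beta_i},\quad M_i\in\mathbb R^{\beta_i\times\beta_i},
$$

with $\beta_i=\operatorname{rank}\Delta_{A,i}$. Set $L:=\sum_{i=2}^\ell\beta_i$ and $\mu:=\max_i\|M_i\|_2$.

**Definition 3.1** (Envelope system [9]). The *envelope system* $\Sigma_E$ is the LTI system with matrices

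$$
\begin{aligned}
A_E&:=A_1,\\
B_E&:=\begin{bmatrix}B_1&\Delta_{B,2}&\cdots&\Delta_{B,\ell}&S_2&\cdots&S_\ell\end{bmatrix},\\
C_E&:=\begin{bmatrix}C_1^\top&\Delta_{C,2}^\top&\cdots&\Delta_{C,\ell}^\top&T_2&\cdots&T_\ell\end{bmatrix}^\top,\\
D_E&:=\operatorname{blkdiag}(D_1,\Delta_{D,2},\dots,\Delta_{D,\ell},0_{L,L}).
\end{aligned}
$$

The *reduced envelope system* $\tilde\Sigma_E$ has the matrices $\tilde A_E:=PA_EV$, $\tilde B_E:=PB_E$, $\tilde C_E:=C_EV$, and $D_E$.

The switching enters through

$$
\begin{aligned}
K(i)&:=\operatorname{blkdiag}(0_{\ell m,\ell p},-\delta_{2,i}M_2,\dots,-\delta_{\ell,i}M_\ell),\\
K_0(i)&:=\begin{bmatrix}I_m&-\delta_{2,i}I_m&\cdots&-\delta_{\ell,i}I_m&0_{m,L}\end{bmatrix}^\top,\\
C_0(i)&:=\begin{bmatrix}I_p&-\delta_{2,i}I_p&\cdots&-\delta_{\ell,i}I_p&0_{p,L}\end{bmatrix}.
\end{aligned}\tag{3}
$$

We omit the argument when it is $\sigma(t)$. Block multiplication gives $KD_E=0$, $D_EK=0$, and

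$$
A_\sigma=A_E+B_EKC_E,\qquad B_\sigma=B_EK_0,\qquad C_\sigma=C_0C_E. \tag{4}
$$

Indeed, the right-hand sides are $A_1,B_1,C_1$ in mode $1$, and $A_1-S_iM_iT_i^\top$, $B_1-\Delta_{B,i}$, $C_1-\Delta_{C,i}$ in mode $i\ge2$. Multiplying by $P$ and $V$ yields

$$
\tilde A_\sigma=\tilde A_E+\tilde B_EK\tilde C_E,\qquad \tilde B_\sigma=\tilde B_EK_0,\qquad \tilde C_\sigma=C_0\tilde C_E. \tag{5}
$$

Let $\tilde u_E$, $\tilde x_E$, and $\tilde y_E$ be the input, state, and output of $\tilde\Sigma_E$, started at zero, under the feedback law

$$
\tilde u_E=K\tilde y_E+K_0u. \tag{6}
$$

The *loop gain* is $\kappa:=\mu\|\Sigma_E\|_{\mathcal H_\infty}$. If $L=0$, then $K=0$ and we set $\kappa:=0$.

**Theorem 3.2.** *Suppose that Assumption 2.1 holds and that $\kappa<1$. Then, for every reduced model (2), every square-integrable input $u$, and every $t_f$,*

$$
\|y-\tilde y\|\le\sqrt{\frac{2}{1-\kappa^2}}\;\|\Sigma_E-\tilde\Sigma_E\|_{\mathcal H_\infty}\,\|\tilde u_E\|. \tag{7}
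$$

The right-hand side is read as $+\infty$ if the $\mathcal H_\infty$ error is infinite.

*Proof.* Since $KD_E=0$, the law (6) reads $\tilde u_E=K\tilde C_E\tilde x_E+K_0u$. By (5), $\tilde x_E$ therefore solves the state equation in (2), so $\tilde x_E=\tilde x$. Put $e:=C_Ex-\tilde C_E\tilde x$. By (4),

$$
\dot x=A_Ex+B_E(KC_Ex+K_0u)=A_Ex+B_E(\tilde u_E+Ke).
$$

As $D_EK=0$, this gives $\Sigma_E(\tilde u_E+Ke)=C_Ex+D_E\tilde u_E$. Subtracting $\tilde\Sigma_E\tilde u_E=\tilde C_E\tilde x+D_E\tilde u_E$, we obtain

$$
e=(\Sigma_E-\tilde\Sigma_E)\tilde u_E+\Sigma_E(Ke). \tag{8}
$$

Let $e_y$ consist of the first $\ell p$ components of $e$, and $e_z$ of the last $L$. From (3)–(5) we read off $\|y-\tilde y\|=\|C_0e\|\le\sqrt2\,\|e_y\|$ and $\|Ke\|\le\mu\|e_z\|$. The Cauchy–Schwarz inequality in $\mathbb R^2$, followed by the triangle inequality in (8), gives

$$
\sqrt{1-\kappa^2}\,\|e_y\|+\kappa\|e_z\|\;\le\;\|e\|\;\le\;\|\Sigma_E-\tilde\Sigma_E\|_{\mathcal H_\infty}\|\tilde u_E\|+\kappa\|e_z\|. \tag{9}
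$$

Cancelling $\kappa\|e_z\|$ proves (7). ∎

Theorem 3.8 of [9] asserts (7) with some constant independent of $\tilde\Sigma_E$ and $u$, and its proof gives the value $\sqrt2/(1-\kappa)$. Since $\sqrt{1-\kappa^2}\ge1-\kappa$, Theorem 3.2 implies both the assertion and this explicit form. The constant does not depend on $t_f$, so (7) extends to $[0,\infty)$ by monotone convergence.

**Remark 3.3.** The proof in [9] is already short, and it has four stages:

1. Both outputs are represented by closed loops, using [9, Proposition 3.4].
2. The output error is bounded by the envelope error plus the loop error $\|\Sigma_E(Ke)\|$.
3. A second triangle inequality gives an implicit inequality for the loop error, which is then solved.
4. The solution is substituted into the bound from stage 2.

Here stage 1 is replaced by the direct derivation of (8), and stages 2–4 by the line (9). No bound for the loop error or for $\|e\|$ is ever solved for. This also explains the better constant: a bound for all of $e$ pays for the component $e_z$, which is not part of the output. ◇

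**Remark 3.4.** With the signs in Definition 3.1, one has $C_0(i)D_EK_0(i)=D_1+\Delta_{D,i}$ for $i\ge2$, whereas $D_i=D_1-\Delta_{D,i}$. When the feedthrough switches, the output representation in [9, Proposition 3.4] thus requires the blocks $-\Delta_{D,i}$ in $D_E$. The discrepancy drops out of $y-\tilde y$, so the error bound in [9] is unaffected. Our proof uses only $KD_E=0$ and $D_EK=0$, and it holds for either sign. ◇

## 4 An extremal example

We now show that the constant in (7) cannot be lowered. We use the standard fact that an asymptotically stable LTI system with transfer function $H$ has $\mathcal H_\infty$ norm $\sup_{\omega\in\mathbb R}\|H(\mathrm i\omega)\|_2$.

**Example 4.1.** Fix $0<a<\kappa<1$, and put $b:=\sqrt{(\kappa^2-a^2)/2}$ and $c:=\sqrt{(1-\kappa^2)/2}$. Consider the two modes given by

$$
A_1=-I_2,\qquad A_2=\begin{bmatrix}a\kappa-1&a\kappa\\0&-1\end{bmatrix},\qquad B_1=\begin{bmatrix}0\\b\end{bmatrix},\qquad C_1=\begin{bmatrix}c&c\end{bmatrix},
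$$

together with $B_2=2B_1$, $C_2=2C_1$, and $D_1=D_2=0$. Factor $\Delta_{A,2}$ with $S_2=(-a,0)^\top$, $M_2=1$, and $T_2=(\kappa,\kappa)^\top$, and reduce with $V=W=(1,0)^\top$.

In terms of the unit vector $q:=(c,-c,\kappa)^\top$, the transfer functions of $\Sigma_E$ and $\tilde\Sigma_E$ are

$$
H_E(s)=\frac{1}{s+1}\,q\begin{bmatrix}b&-b&-a\end{bmatrix},\qquad
\tilde H_E(s)=\frac{1}{s+1}\,q\begin{bmatrix}0&0&-a\end{bmatrix}.
$$

Hence the loop gain is $\sqrt{2b^2+a^2}=\kappa$, and $\|\Sigma_E-\tilde\Sigma_E\|_{\mathcal H_\infty}=\sqrt2\,b$.

Take $\sigma\equiv2$ and $u\equiv1$ on $[0,t_f]$. Since $\tilde B_2=0$, we have $\tilde x=0$, $\tilde y=0$, and $\tilde u_E=(1,-1,0)^\top$, so that $\|\tilde u_E\|=\sqrt{2t_f}$. In the full model, $\xi:=x_1+x_2$ satisfies $\dot\xi=-(1-a\kappa)\xi+2b$. Thus

$$
y(t)=2c\,\xi(t)=\frac{4bc}{1-a\kappa}\left(1-\mathrm e^{-(1-a\kappa)t}\right),
$$

and therefore

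$$
\lim_{t_f\to\infty}\frac{\|y-\tilde y\|}{\|\Sigma_E-\tilde\Sigma_E\|_{\mathcal H_\infty}\|\tilde u_E\|}=\frac{2c}{1-a\kappa}=\frac{\sqrt{2(1-\kappa^2)}}{1-a\kappa}.
$$

As $a\uparrow\kappa$, this tends to $\sqrt{2/(1-\kappa^2)}$. With any smaller constant, (7) consequently fails for suitable $a$ and $t_f$. ○

## 5 Summary

For time-dependent switching, zero initial state, and $\kappa<1$, the error bound of Schulze and Unger follows from the identity (8) and the estimate (9). The argument has two strengths:

- Its only tools are linearity, one triangle inequality, and the Cauchy–Schwarz inequality in the plane.
- It improves the constant by the factor $\sqrt{(1+\kappa)/(1-\kappa)}$. For $\kappa=0.99$, the constant drops from about $141$ to about $10$.

Two limitations remain:

- The bound still requires the small-gain condition, and it is a posteriori because it contains $\tilde u_E$.
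- The constant is optimal in the worst case over all systems and projections with a given $\kappa\in(0,1)$. For a particular system, (7) may be pessimistic.

We have not determined whether a smaller constant holds for a specific reduction method, such as balanced truncation.
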